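\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bk}{{\bf k}}
\newcommand{\bt}{{\bf t}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\T}{{\mathrm T}}
\newcommand{\cX}{\mathcal X_n}

\begin{document}
\title{An Exact Boundary for the Model Selection Consistency of Nonlocal Priors
in Ultrahigh-dimensional Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when product exponential moment (peMoM) and product inverse moment
(piMoM) priors, combined with a uniform prior on models, give strong model selection
consistency in linear regression. Over all designs with a given sparse eigenvalue bound
$\nu$, the answer depends on two explicit quantities: the cost of admitting a spurious
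variable, and the squared norm of the gradient of the log prior at the true
coefficients. Their difference is the exact worst-case exponent of the posterior error.
The true model may grow, its coefficients may shrink, and the consistency boundary
persists when the error variance $\sigma^2$ is unknown. For a fixed true model, the
known requirement $\tau/\log p\to\infty$ on the prior scale is replaced by the sharp
threshold $27\sigma^2(\log p)^2/(8n\nu)$ for the piMoM prior. The peMoM prior has a
second threshold, of order $(n\nu)^{-3/5}$, so the two priors are not equivalent. With
$s$ true variables, the smallest squared coefficient that a piMoM prior can recover
uniformly is of order $(s^{1/3}\log p+s^{2/3})/(n\nu)$.
\end{abstract}

\section{Introduction}
Nonlocal priors \citep{JR10} vanish at the null value of a parameter. As a result they
penalize spurious variables without help from the prior on the model space.
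\citet{JR12} proved that they give strong model selection consistency when $p\le n$,
meaning that the posterior probability of the true model tends to one. \citet{SBJ}
extended this property of the peMoM and piMoM priors to $p\gg n$. In their theorem the
true model is fixed, and the prior scale $\tau$, the largest model size $q_n$ and the
sparse eigenvalue $\nu$ satisfy
\begin{equation}\label{old}
q_n\log p\prec\tau\prec n\nu .
\end{equation}
Here $a_n\prec b_n$ means $a_n=o(b_n)$, and $a_n\preceq b_n$ means $a_n=O(b_n)$.

Later work has mostly changed the prior. \citet{CKG} and \citet{CL} studied hierarchical
moment priors with a true model of fixed size. \citet{BW} considered a scale mixture of
piMoM priors with $\log p\preceq n^{1/3}$, and \citet{R22} obtained concentration rates
for normal and moment priors. Two results suggest that \eqref{old} is too restrictive.
\citet{RT} showed in fixed dimension that peMoM and piMoM Bayes factors for overfitted
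models decay exponentially in $\sqrt n$. \citet{KVC} controlled false positives under
inverse moment priors in indicator-saturated panels whose width grows at a
corresponding rate. We know of no sharp condition for general designs.

In this article we give such a condition and prove it in both directions. It yields
three improvements on \eqref{old}. First, for the piMoM prior and a fixed true model,
the lower limit on $\tau$ falls from $q_n\log p$ to $27\sigma^2(\log p)^2/(8n\nu)$, and
the constant cannot be reduced. In particular $\tau$ may be fixed or tend to zero, and
$q_n$ is restricted only through $\nu$. Second, the true model may grow and its
coefficients may tend to zero. Third, we obtain the exact exponential rate of posterior
concentration in the worst case.

The condition also exposes a source of false positives that \eqref{old} excludes. A
nonlocal prior biases the true coefficients, and a correlated spurious variable can
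enter the model by correcting that bias. This effect separates the peMoM prior from the
piMoM prior, and it makes the signal strength required by the piMoM prior grow
polynomially with the size of the true model.

\section{Nonlocal priors and the class of designs}
Let $y=X_\bt\beta^0_\bt+\sigma\xi$, where $X$ is a nonrandom $n\times p$ matrix,
$\xi\sim\mathrm N(0,I_n)$, and $\sigma>0$ is fixed. A model is a subset $\bk$ of
$\{1,\dots,p\}$, and $X_\bk$ contains the corresponding columns. The true model $\bt$,
its coefficients and $\tau$ may depend on $n$. Throughout, $p\to\infty$,
$1\le|\bt|\le q_n$, and $\beta_{\min}=\min_{j\in\bt}|\beta_j^0|>0$.

We use the priors of \citet{SBJ}. The model prior is $\pi(\bk)\propto I(|\bk|\le q_n)$.
Given $\bk$, the coefficients are independent with density
\[
\pi(\beta)=
\begin{cases}
(2\pi\sigma^2\tau)^{-1/2}\exp\{\sqrt2/\sigma-\beta^2/(2\sigma^2\tau)-\tau/\beta^2\}
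 &\text{(peMoM)},\\[2pt]
\tau^{r-1/2}\,\Gamma(r-1/2)^{-1}|\beta|^{-2r}\exp(-\tau/\beta^2)&\text{(piMoM)},
\end{cases}
\]
where $r>1/2$ is fixed. The function $\psi=-(\log\pi)'$ equals
$\beta/(\sigma^2\tau)-2\tau/\beta^3$ in the first case and $2r/\beta-2\tau/\beta^3$ in
the second. We write $O_n=\{1-\pi(\bt\mid y)\}/\pi(\bt\mid y)$ for the posterior odds
against the true model.

Fix $K>0$, let $\nu=\nu_n>0$, and put $N=n\nu$. Let $\cX$ be the class of designs such
that
\begin{equation}\label{class}
X_{\bk\cup\bt}^\T X_{\bk\cup\bt}\ge NI\quad\text{for all }|\bk|\le q_n,
\qquad \max_{j\in\bt}\|X_j\|^2\le p^KN .
\end{equation}
Matrix inequalities are in the semidefinite order. The second requirement only excludes
true columns of extreme length. No incoherence condition is imposed.

Our results are stated in terms of $\lambda=N\tau/\sigma^2$ and
\begin{equation}\label{AB}
A=\min_{u>0}\Big\{\frac{u^2}{2}+\frac{\lambda}{u^2}-u\sqrt{2\log p}\Big\},
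\qquad
B=\frac{\sigma^2}{2N}\sum_{j\in\bt}\psi(\beta_j^0)^2 .
\end{equation}
We have $A=\sqrt\lambda\;a(\lambda^{-1/4}\sqrt{2\log p})$, where
$a(x)=\min_{u>0}(u^2/2+u^{-2}-xu)$. The function $a$ is continuous and strictly
decreasing, $a(0)=\sqrt2$, and its zero is $\min_{u>0}(u/2+u^{-3})=(32/27)^{1/4}$.
Therefore
\begin{equation}\label{Afacts}
A\le\sqrt{2\lambda},\qquad
A>0\iff\lambda>\tfrac{27}{8}(\log p)^2,\qquad
A\sim\sqrt{2\lambda}\ \text{ if }\lambda\succ(\log p)^2 .
\end{equation}

\section{Model selection consistency}
We use the following regularity conditions.

\medskip
\emph{Assumption 1.} $\lambda\succeq(\log p)^2$.

\medskip
\emph{Assumption 2.} $\tau\prec N\beta_{\min}^4$.

\medskip
\emph{Assumption 3.} The number of $j\in\bt$ for which $|\beta^0_j|$ is within a factor
of two of the positive mode of $\pi$ is $O(\lambda^{3/2})$.

\medskip
\emph{Assumption 4.} $q_n\log p\prec n$, $|\bt|<q_n$ and $|\bt|\le p/2$.

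\medskip
Proposition \ref{prop} below shows that the orders in Assumptions 1 and 2 cannot be
improved. Assumption 3 holds whenever $|\bt|\preceq\lambda^{3/2}$. It rules out the
coincidence in which $B$ is small only because very many coefficients lie near a zero of
$\psi$. Assumption 4 is needed to construct unfavorable designs and is not used in
Theorem \ref{upper}. Except in Theorem \ref{unknown}, $\sigma^2$ is known. All proofs
are in the Supplemental Materials.

\begin{theorem}\label{upper}
Consider a peMoM or piMoM prior. Suppose that Assumptions 1--3 hold and that either
$q_n\to\infty$ or $B\prec\sqrt\lambda$. If $\liminf(A-B)/\sqrt\lambda>0$, then for every
sequence of designs in $\cX$, with probability tending to one,
\[
\log O_n\le B-A+o(\sqrt\lambda).
\]
In particular, $\pi(\bt\mid y)\to1$ in probability.
\end{theorem}

\begin{theorem}\label{lower}
Consider a peMoM or piMoM prior, and suppose that Assumptions 1--4 hold. There is a
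sequence of designs in $\cX$ for which, with probability tending to one,
\[
\log O_n\ge\min(B,2\sqrt\lambda)-A-o(\sqrt\lambda).
\]
Hence the exponent in Theorem \ref{upper} is attained. If
$\limsup(A-B)/\sqrt\lambda<0$, then $\pi(\bt\mid y)\to0$ in probability, and for this
conclusion the design can be chosen with $\|X_j\|^2\asymp N$ for all $j$.
\end{theorem}

When $p\ge n$, Theorem \ref{upper} contains the known-variance results of \citet{SBJ}.
Here we read their eigenvalue assumption as a bound on the smallest eigenvalue for the
unions $\bk\cup\bt$, which is how their proof uses it. Their bound $\|X_j\|^2\preceq n$
for $j\in\bt$ then gives \eqref{class} with $K=1$. For a fixed true model, \eqref{old}
gives Assumptions 1--3, $\lambda\succ(\log p)^2$, and
$B/\sqrt\lambda\preceq(\tau/N)^{3/2}\to0$. Their range is thus one in which
$A-B\sim\sqrt{2\lambda}$, so that neither multiplicity nor bias has a first-order effect.

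The next result covers values of $\tau$ that are too small or too large.

\begin{proposition}\label{prop}
Consider either prior, and let Assumption 4 hold. Suppose that
(i) $\limsup\lambda/(\log p)^2<27/8$, or that
(ii) Assumption 1 holds and $\liminf\sigma^2\tau/(N\beta_{\min}^4)>27/32$.
Then $\pi(\bt\mid y)\to0$ in probability for some sequence of designs in $\cX$.
\end{proposition}

Under a prior mass condition, the boundary does not move when the variance is unknown.
In the next theorem, $\lambda$, $A$, $B$ and \eqref{mass} are evaluated at the true
variance.

\begin{theorem}\label{unknown}
Give the error variance a fixed proper inverse gamma prior. Suppose that
$q_n\log p\prec n$ and
\begin{equation}\label{mass}
-\sum_{j\in\bt}\log\{\sigma N^{-1/2}\pi(\beta_j^0)\}\prec n .
\end{equation}
Under the hypotheses of Theorem \ref{upper}, $\pi(\bt\mid y)\to1$ in probability for
every sequence of designs in $\cX$. Under Assumptions 1--4 and
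$\limsup(A-B)/\sqrt\lambda<0$, it tends to zero in probability for some such sequence.
\end{theorem}

For a fixed true model with $\nu\preceq1$, condition \eqref{mass} follows from
Assumptions 1 and 2.

\section{Thresholds for the hyperparameter and the signal}
We first specialize to a fixed true model. Define
\[
\tau_1=\frac{27\sigma^2(\log p)^2}{8N},\qquad
\tau_2=\Big(\frac{\|\beta^0_\bt\|^4}{8\sigma^2N^3}\Big)^{1/5}.
\]

\begin{corollary}\label{fixed}
Let $\bt$ and $\beta_\bt^0$ be fixed, and suppose that $N\to\infty$, $q_n\to\infty$,
$q_n\log p\prec n$ and $\tau\prec N$. For the piMoM prior put $\tau^*=\tau_1$. For the
peMoM prior put $\tau^*=\tau_1$ if $\log p\succ N^{1/5}$, and $\tau^*=\tau_2$ if
$\log p\prec N^{1/5}$. If $\liminf\tau/\tau^*>1$, then $\pi(\bt\mid y)\to1$ in
probability for every sequence of designs in $\cX$. If $\limsup\tau/\tau^*<1$, then
$\pi(\bt\mid y)\to0$ in probability for some such sequence.
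\end{corollary}

\citet{SBJ} suggested that a fixed $\tau$ might give consistency only for $p\le n$.
Corollary \ref{fixed} shows that a fixed $\tau$ works until $\log p$ reaches
$\{8n\nu\tau/(27\sigma^2)\}^{1/2}$, and no further. It also shows that the tails of the
prior matter. When $\nu\asymp1$ and $p$ is a power of $n$, the scale can be as small as
a multiple of $(\log n)^2/n$ for the piMoM prior, but only a multiple of $n^{-3/5}$ for
the peMoM prior.

We next ask how small the coefficients can be when $\tau$ is chosen as well as possible.

\begin{corollary}\label{signal}
Consider the piMoM prior under Assumption 4. Write $s=|\bt|$, and let $b_n>0$.
\begin{enumerate}
\item[(i)] Suppose $Nb_n^2\succ s^{1/3}\log p+s^{2/3}$, and take
$\tau=4\sigma^2(\log p+s^{1/3})^2/N$. Then $\pi(\bt\mid y)\to1$ in probability for all
sequences of designs in $\cX$ and of coefficients with $\beta_{\min}\ge b_n$.
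\item[(ii)] Suppose $Nb_n^2\prec s^{1/3}\log p+s^{2/3}$. Then for every sequence $\tau$
there are designs in $\cX$ and coefficients with $\beta_{\min}\ge b_n$ for which
$\pi(\bt\mid y)\to0$ in probability.
\end{enumerate}
\end{corollary}

Under a sparse eigenvalue condition, exponential weights with a penalty on model size
recover $\bt$ once $N\beta_{\min}^2$ exceeds a multiple of $\sigma^2\log p$
\citep{ACL}. The piMoM prior matches this order when $s$ is bounded. When $s\to\infty$,
no choice of $\tau$ matches it uniformly.

\section{Asymptotic behavior of the marginal likelihoods}
We explain informally where \eqref{AB} comes from. Measure coefficients in units of
$\sigma/\sqrt N$, and let $g$ be the gradient of the negative log prior at the truth, so
that $B=\|g\|^2/2$. Suppose a spurious variable enters with coefficient $u$. Its
contribution to the fit has a part in the span of $X_\bt$, with coefficient vector
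$\gamma$, and a residual $w$. The true coefficients compensate by moving by $-\gamma$,
which raises their log prior density by about $\gamma^\T g$. The log Bayes factor is
therefore close to the maximum over $u$ of
\[
\xi^\T w-\|w\|^2/2-\lambda/u^2+\gamma^\T g .
\]
The eigenvalue condition gives $\|w\|^2\ge u^2+\|\gamma\|^2$. For the best of $p$
variables, the noise and the terms in $u$ contribute $-A$. The terms in $\gamma$
contribute at most $\max_\gamma(\gamma^\T g-\|\gamma\|^2/2)=B$.

The second effect is analogous to the one behind the irrepresentable condition for the
lasso \citep{ZY}, which disappears for penalties that are flat at the true coefficients
\citep{LW}. To make the calculation rigorous when $|\bt|$ is much larger than
$\sqrt\lambda$, we cannot afford a constant factor of error for each true coefficient.
We therefore avoid Laplace approximations and write each ratio of marginal likelihoods
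as an expectation under a log-concave distribution.

\section{Conclusion}
Under the stated regularity conditions, peMoM and piMoM priors are consistent over $\cX$
when $A$ exceeds $B$ by a multiple of $\sqrt\lambda$, and they are not when $B$ exceeds
$A$ by such a margin. We have not resolved the window $A-B=o(\sqrt\lambda)$, or the
constant in the regime $\tau\asymp N\beta_{\min}^4$. The negative results concern the
least favorable design in $\cX$, whose columns need not have equal length. A particular
design may allow a wider range of $\tau$.

\newpage
\begin{center}{\Large\bf Supplemental Materials}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Preliminary Results}
Put $L=\log p$, $h=\lambda^{1/4}$, $W=X/\sqrt N$ and $\theta_j=\sqrt N\beta_j^0/\sigma$.
After changing signs of columns, we may assume $\theta_j>0$ for $j\in\bt$.
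Assumptions 1 and 2 become
\begin{equation}\label{scales}
\sqrt L\preceq h\prec\theta_{\min}=\min_{j\in\bt}\theta_j .
\end{equation}

To prepare for Theorem \ref{unknown}, we compute the posterior with a working variance
$\sigma^2/\phi$, where $|\phi-1|\le\epsilon_n$ for an arbitrary sequence
$\epsilon_n\to0$. We may assume $\epsilon_n\ge L^{-1/2}$. Known variance is the case
$\phi=1$. All $o(\cdot)$ bounds are nonrandom and uniform in $\phi$, in the indices and
in the variables of integration. None of the events we introduce depends on $\phi$.
Inequalities are asserted for large $n$, and $c,C$ denote positive constants.

A rescaled coefficient has prior density $e^{-V}$, where
\[
V(x)=\frac12\log\lambda+\frac{\lambda}{x^2}+c_\phi+
\begin{cases}\phi x^2/(2\sigma^2\lambda)&\text{(peMoM)},\\
r\log(x^2/\lambda)&\text{(piMoM)},\end{cases}
\]
and $c_\phi$ is bounded. Let $g=(V'(\theta_j))_{j\in\bt}$, evaluated at $\phi=1$, and let
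$S=\|g\|$. Then $B=S^2/2$.

Define $\Lambda(w)=\xi^\T w-\|w\|^2/2$, which is additive over orthogonal vectors. If the
rescaled coefficients differ from the truth by $\delta$, the likelihood ratio to the true
coefficients is $e^{\phi\Lambda(W\delta)}$. Let $m_\bk$ be its prior expectation under
model $\bk$, so that $\pi(\bk\mid y,\phi)\propto m_\bk$ for $|\bk|\le q_n$.

For $j\in\bt$, put $U_j(\delta)=V(\theta_j+\delta)$ when $\delta\ge-\theta_j/2$, and
extend $U_j$ to $\delta<-\theta_j/2$ by its tangent line at $-\theta_j/2$.

\begin{lemma}\label{prior}
(a) If $\lambda\to\infty$, then $V(x)\ge(1-o(1))\lambda/x^2\ge0$ for all $x\ne0$.

(b) Under Assumptions 1--3, $U_j'$ is Lipschitz with a constant $\kappa_j$ such that
\[
\kappa:=\max_j\kappa_j\to0,\qquad
\bar\kappa:=\Big(\sum_j\kappa_j^2\Big)^{1/2}=o\{(S+h)/h\}.
\]
Moreover, $\|(U_j'(0))_{j\in\bt}-g\|=o(S+h)$ and
$|U_j(\delta)|\le o(1)(\theta_j^2+\delta^2)$.
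\end{lemma}

\begin{proof}
Part (a) is immediate for the peMoM prior. For the piMoM prior, use
$\eta/v+r\log v\ge r\log(e\eta/r)$ with $v=x^2/\lambda$ and $\eta=\lambda^{-1/(4r)}$.

For (b), $g_j$ is the difference of two positive terms. The first is
$\theta_j/(\sigma^2\lambda)$ or $2r/\theta_j$, and the second is $2\lambda/\theta_j^3$.
Let $g_j^+$ be their sum. Differentiation gives
$|V''(x)|\le\kappa_j:=Cg_j^+/\theta_j$ for $x\ge\theta_j/2$, and $\kappa\to0$ by
\eqref{scales}. Outside the window in Assumption 3 the two terms differ by a factor of at
least four, so $g_j^+\le\frac53|g_j|$. Inside it, $g_j^+\le C\lambda^{-1/2}$. Hence
$\|g^+\|\le C(S+h)$, and $\bar\kappa\le C(S+h)/\theta_{\min}$. The next claim follows
from $|U_j'(0)-g_j|\le\epsilon_ng_j^+$. The last follows from Taylor's formula, because
$V(\theta_j)=o(\theta_j^2)$ and $|V'(\theta_j)|\le C\kappa\theta_j$.
\end{proof}

Call $J\subseteq\{1,\dots,p\}$ admissible if $|J\setminus\bt|\le q_n$. For such $J$ write
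\[
\ba=J\setminus\bt,\qquad d=|\ba|,\qquad D=J\cap\bt,\qquad\bb=\bt\setminus J .
\]
The set $\ba$ will index spurious variables, and $D$ will index true variables that are
omitted or far from their true values. For $z\in\mathbb R^J$, decompose
$W_Jz=W_\bb\gamma+w$ with $w$ orthogonal to the columns of $W_\bb$. Both $\gamma$ and $w$
are linear in $z$. Applying \eqref{class} to $w=W_Jz-W_\bb\gamma$ gives
\begin{equation}\label{eig}
\|w\|^2\ge\|z\|^2+\|\gamma\|^2 .
\end{equation}
With $U_\bb(\delta)=\sum_{j\in\bb}U_j(\delta_j)$, define
\[
F_J(z)=\int_{\mathbb R^\bb}\exp\{\phi\Lambda(W_\bb\delta+W_Jz)-U_\bb(\delta)\}\,d\delta .
\]
In particular, $F_\emptyset$ is a smoothed version of $m_\bt$.

\begin{lemma}\label{shift}
Under Assumptions 1--3 there are random vectors $\hat g_\bb$, $\bb\subseteq\bt$, with the
following properties.
\begin{enumerate}
\item[(a)] For all admissible $J$ and all $z$,
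$\big|\log\{F_J(z)/F_J(0)\}-\phi\Lambda(w)-\gamma^\T\hat g_\bb\big|\le\kappa\|\gamma\|^2$.
\item[(b)] With probability tending to one,
$\|\hat g_\bb-g_\bb\|\le o(1)(S+h)\sqrt{|D|+1}$ for all $\bb=\bt\setminus D$.
\item[(c)] For all admissible $J$,
$F_J(0)\le F_\emptyset\exp\{o(1)\sum_{j\in D}\theta_j^2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use a standard consequence of the logarithmic Sobolev inequality for strongly
log-concave laws \citep{BL}. If $\zeta$ has density $e^{-\Psi}$ with
$\Psi-\|\cdot\|^2/4$ convex, then every $M$-Lipschitz function $f$ satisfies
\begin{equation}\label{conc}
\log E e^{f(\zeta)-Ef(\zeta)}\le M^2,\qquad \operatorname{var}f(\zeta)\le2M^2 .
\end{equation}
Given $\xi$, let $\zeta$ have density proportional to
$\exp\{\phi\Lambda(W_\bb\zeta)-U_\bb(\zeta)\}$. Since $G=W_\bb^\T W_\bb\ge I$ and
$\phi-\kappa\ge1/2$, \eqref{conc} applies. Put $\hat g_\bb=E\nabla U_\bb(\zeta)$.

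(a) The substitution $\zeta=\delta+\gamma$ gives
\[
F_J(z)/F_J(0)=e^{\phi\Lambda(w)}\,E\exp\{U_\bb(\zeta)-U_\bb(\zeta-\gamma)\}.
\]
The last exponent is within $\kappa\|\gamma\|^2/2$ of $\gamma^\T\nabla U_\bb(\zeta)$,
which is a $\kappa\|\gamma\|$-Lipschitz function of $\zeta$. Jensen's inequality gives
the lower bound, and \eqref{conc} gives the upper bound because $\kappa\le1/2$.

(b) The coordinates of $\hat\delta_\bb=G^{-1}W_\bb^\T\xi$ are centered normal with
variance at most one. Thus $\|\hat\delta_\bb\|_\infty\le3\sqrt{(|D|+1)L}$ for all $\bb$,
except with probability at most $\sum_{i\ge0}2p^{i+1}p^{-9(i+1)/2}\to0$. Integration by
parts gives $E\zeta=\hat\delta_\bb-\phi^{-1}G^{-1}\hat g_\bb$, and \eqref{conc} gives
$\operatorname{var}\zeta_j\le2$. Therefore
\[
\|\hat g_\bb-\nabla U_\bb(0)\|
\le E\Big(\sum_{j\in\bb}\kappa_j^2\zeta_j^2\Big)^{1/2}
\le\bar\kappa\big(\|\hat\delta_\bb\|_\infty+\sqrt2\big)+2\kappa\|\hat g_\bb\| .
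\]
Now use $\|\hat g_\bb\|\le S+\|\hat g_\bb-g_\bb\|$, Lemma \ref{prior}(b) and
\eqref{scales}.

(c) We have $F_J(0)=F_D(0)$, so we may assume $J=D\ne\emptyset$. By Fubini's theorem,
$F_\emptyset=\int F_D(z)\exp\{-\sum_{j\in D}U_j(z_j)\}\,dz$. Restrict the integral to the
cube $\|z\|_\infty\le p^{-K-1}$. There $\|\gamma\|\le\|w\|\le\|W_Dz\|\le1$ and
$U_j(z_j)=o(\theta_j^2)$. By (a), $\log\{F_D(z)/F_D(0)\}$ is at least $-1$ plus a linear
function of $z$, and the latter averages to zero over the cube. Jensen's inequality gives
\[
F_\emptyset\ge F_D(0)\,e^{-1}(2p^{-K-1})^{|D|}\exp\Big\{-o(1)\sum_{j\in D}\theta_j^2\Big\}.
\]
This proves (c), since $L=o(\theta_{\min}^2)$.
\end{proof}

The next lemma lets us sum over models at the same exponential cost as maximizing over
them. Put $\ell=\{2L(1+\epsilon_n)/(1-\epsilon_n)\}^{1/2}\sim\sqrt{2L}$.

\begin{lemma}\label{noise}
Let $E_J\subseteq\mathbb R^n$ be nonrandom subspaces with $\dim E_J\le|J|$, indexed by
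nonempty subsets $J$ of $\{1,\dots,p\}$. Let $R_J$ be the norm of the projection of $\xi$
on $E_J$. With probability tending to one, $R_J\le\ell\sqrt{|J|}$ for all $J$, and there
are weights $\omega_J>0$ with $\sum_J\omega_J\le1$ such that, for all $J$ and $w\in E_J$,
\[
\phi\Lambda(w)\le\log\omega_J+\phi\big(\ell\sqrt{|J|}\,\rho-\rho^2/2\big),
\qquad\rho=\max\big(\|w\|,\ell\sqrt{|J|}\big).
\]
\end{lemma}

\begin{proof}
Write $\bar R_J=\ell\sqrt{|J|}$ and take
$\omega_J=\exp\{(1-\epsilon_n)(R_J^2-\bar R_J^2)/2\}$. The chi-square moment generating
function gives $E\omega_J\le(p^{-1-\epsilon_n}\epsilon_n^{-1/2})^{|J|}$. Hence
$E\sum_J\omega_J\le\exp(p^{-\epsilon_n}\epsilon_n^{-1/2})-1\to0$. On the event
$\sum_J\omega_J\le1$ we have $R_J\le\bar R_J$, and so
\[
\Lambda(w)\le\frac{R_J^2-(\|w\|-R_J)^2}{2}\le\frac{R_J^2-(\rho-\bar R_J)^2}{2}
=\frac{R_J^2-\bar R_J^2}{2}+\bar R_J\rho-\frac{\rho^2}{2}.
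\]
Multiply by $\phi$ and use $\phi\ge1-\epsilon_n$.
\end{proof}

The last lemma shows that, for all small sets of spurious variables, the correction of
bias is carried by one common direction in $\mathbb R^n$. The noise in a single direction
is negligible, and this is why $A$ and $B$ combine additively. The proof uses Maurey's
sampling argument \citep{P}. For $z\in\mathbb R^{\bt^c}$, write
$W_{\bt^c}z=W_\bt\gamma(z)+w(z)$ as above.

\begin{lemma}\label{direction}
Suppose $q_n\to\infty$. Fix $d_0$ and $R$, and let $\bar g\in\mathbb R^\bt$ be a
nonrandom vector with $\|\bar g\|\le1$. Let $\mathcal Z$ be the set of $z$ with at most
$d_0$ nonzero entries and $\|w(z)\|\le Rh$. There is a nonrandom unit vector $f$ such
that $\sup_{z\in\mathcal Z}|\bar g^\T\gamma(z)-f^\T w(z)|=o(h)$.
\end{lemma}

\begin{proof}
The set $\mathcal Z$ is symmetric, and it is compact by \eqref{eig}. Any $z$ in its
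convex hull is the mean of a distribution on $\mathcal Z$. Let $\bar z$ be the average of
$m=\lfloor q_n/d_0\rfloor$ independent draws from that distribution. It has at most $q_n$
nonzero entries, so \eqref{eig} gives
\[
\bar g^\T\gamma(z)=E\,\bar g^\T\gamma(\bar z)\le E\|w(\bar z)\|\le\|w(z)\|+Rh/\sqrt m .
\]
Thus $\max_z\min_f\{\bar g^\T\gamma(z)-f^\T w(z)\}\le Rh/\sqrt m$, where $z$ ranges over
the convex hull and $f$ over the unit ball of the orthogonal complement of the columns of
$W_\bt$. By the minimax theorem, one $f$ works for all $z$. Symmetry gives the bound on
the absolute value. Finally, add to $f$ a vector in the span of $W_\bt$ to make its norm
one. This does not change $f^\T w(z)$.
\end{proof}

\section{Proofs of Main Results}

\begin{proof}[\bf Proof of Theorem \ref{upper}]
Choose $\varepsilon>0$ with $A-B\ge\varepsilon h^2$. By \eqref{Afacts}, $S=O(h)$. For
$0\le\eta\le1/4$ define
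\[
A_\eta=\min_{u>0}\big\{(\tfrac12-\eta)u^2+(1-\eta)\lambda/u^2-(1+\eta)\sqrt{2L}\,u\big\}.
\]
The minimizer solves $(1-2\eta)u=(1+\eta)\sqrt{2L}+2(1-\eta)\lambda/u^3$. It is therefore
of order $h$, uniformly in $\eta$, and
\begin{equation}\label{Aeta}
A_\eta\ge A-C\eta h^2 .
\end{equation}
Fix $\eta>0$ so small that $A_\eta\ge\varepsilon h^2/2$.

\medskip\noindent\emph{Step 1: reduction to the smoothed prior.}
For $j\in\bt$, let $\mu_j$ be the sum of a unit mass at $-\theta_j$ and the measure with
density $1+e^{-U_j}$ on $(-\infty,-\theta_j/2]$. Define
\[
T_J=\frac1{F_\emptyset}\int F_J(z)\prod_{j\in D}\mu_j(dz_j)\prod_{j\in\ba}e^{-V(z_j)}dz_j,
\qquad T=\sum_{J\ne\emptyset\text{ admissible}}T_J .
\]
Summing over the exclusion and inclusion of $j\in\bt$ amounts to integrating $\delta_j$
against a unit mass at $-\theta_j$ plus $e^{-V(\theta_j+\delta_j)}d\delta_j$. Since
$V\ge0$, this measure is at most $e^{-U_j}d\delta_j+\mu_j$. Expanding the product over
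$j\in\bt$ gives $\sum_{|\bk|\le q_n}m_\bk\le F_\emptyset(1+T)$.

The integrands of $m_\bt$ and $F_\emptyset$ agree unless $\delta_j<-\theta_j/2$ for some
$j$. Hence $m_\bt\ge F_\emptyset(1-\sum_{j\in\bt}T_{\{j\}})\ge F_\emptyset(1-T)$. So
$O_n\le2T/(1-T)$ when $T<1$, and it suffices to prove $T\le\exp\{B-A+o(h^2)\}$.

\medskip\noindent\emph{Step 2: a bound for every $J$.}
Put $Q_J(z)=\log\{F_J(z)/F_J(0)\}-\sum_{j\in\ba}V(z_j)$. Apply Lemma \ref{noise} with
$E_J$ the range of the map $z\mapsto w$. By \eqref{eig}, $\|z\|$ and $\|\gamma\|$ are at
most $\rho$. The Cauchy--Schwarz inequality then gives
$\sum_{j\in\ba}z_j^{-2}\ge d^2/\rho^2$. By Lemmas \ref{prior}(a) and \ref{shift}(a,b),
with probability tending to one,
\[
Q_J(z)\le\log\omega_J+\phi\big(\ell\sqrt{|J|}\,\rho-\rho^2/2\big)
+Ch\sqrt{|D|+1}\,\rho+\kappa\rho^2-(1-\eta)\lambda d^2/\rho^2 .
\]
We have $\phi\ell\sqrt{|J|}\le(1+\eta)\sqrt{2Ld}+Ch\sqrt{|D|}$ and
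$\kappa-\phi/2\le-1/2+\eta/4$. The terms of order $h\sqrt{|D|+1}\,\rho$ total at most
$\eta\rho^2/4+C_1h^2(|D|+1)$, for a constant $C_1$ depending on $\eta$. Use the
definition of $A_\eta$ with $u=\rho/\sqrt d$ when $d\ge1$. For all $d\ge0$ we obtain
\[
Q_J(z)\le\log\omega_J-dA_\eta+C_1h^2(|D|+1)-\eta\rho^2/2 .
\]
Now $\eta\rho^2/2\ge\eta\|w\|^2/4+\eta\|z\|^2/4$. Integrating $e^{-\eta z_j^2/4}$ gives a
constant for $j\in\ba$. For $j\in D$, Lemma \ref{prior}(b) shows that its integral
against $\mu_j$ is at most $\exp\{-(\eta/16-o(1))\theta_j^2\}$. Together with Lemma
\ref{shift}(c), this shows that for any $R\ge0$ the part of $T_J$ from the region
$\|w\|\ge Rh$ is at most
\begin{equation}\label{crude}
\omega_J\exp\Big\{-\frac{\varepsilon dh^2}{4}+C_1h^2(|D|+1)
-\frac{\eta}{20}\sum_{j\in D}\theta_j^2-\frac{\eta R^2h^2}{4}\Big\}.
\end{equation}
Take first $R=0$. Since $\theta_{\min}\succ h$, \eqref{crude} is at most
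$\omega_Je^{-2h^2}$ if $D\ne\emptyset$. The same holds if $D=\emptyset$ and $d>d_0$, for a
large constant $d_0$. It holds for the remaining $J$ if $R$ is a large constant, which we
now fix. All these parts of $T$ add up to at most $e^{-2h^2}$.

\medskip\noindent\emph{Step 3: the region $D=\emptyset$, $1\le d\le d_0$, $\|w\|\le Rh$.}
If $q_n\to\infty$, write $g=S\bar g$ with $\|\bar g\|=1$ and take $f$ from Lemma
\ref{direction}. If instead $S=o(h)$, take $\bar g=0$ and $f=0$. Put $x=\bar g^\T\gamma$
and $w'=w-(f^\T w)f$. The event $|\xi^\T f|\le\sqrt h$ has probability tending to one. On
it, in both cases,
\[
\gamma^\T\hat g_\bt=Sx+o(h^2),\qquad
\phi\Lambda(w)=\phi\Lambda(w')-x^2/2+o(h^2).
\]
Also, \eqref{eig} gives $\|z\|^2\le\|w\|^2-x^2=\|w'\|^2+o(h^2)$.

Apply Lemma \ref{noise} to the ranges of the maps $z\mapsto w'$. It gives weights
$\omega'_J$ and a number $\rho=O(h)$ with $\rho\ge\|w'\|$. Hence
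$\tilde\rho=\max(\rho,\|z\|)=\rho+o(h)$. By Lemmas \ref{prior}(a) and \ref{shift}(a),
\begin{align*}
Q_J(z)&\le\log\omega_J'+\Big(Sx-\frac{x^2}{2}\Big)
+\Big\{\sqrt{2Ld}\,\tilde\rho-\frac{\tilde\rho^2}{2}
-(1-o(1))\frac{\lambda d^2}{\tilde\rho^2}\Big\}+o(h^2)\\
&\le\log\omega'_J+B-dA+o(h^2).
\end{align*}
The second line uses \eqref{Aeta} with a sequence $\eta\to0$. Here $F_J(0)=F_\emptyset$
and $dA\ge A$, and the region of integration has volume at most
$(2Rh)^{d_0}=e^{o(h^2)}$. Summing over $J$ and adding the bound from Step 2 gives
\[
T\le e^{-2h^2}+e^{B-A+o(h^2)} .
\]
Since $A-B\le\sqrt2\,h^2$, the first term is absorbed by the second.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{lower}]
\emph{Step 1: the design.}
Choose orthonormal vectors $f$ and $e_i$, $i\in\bt$, in $\mathbb R^n$. In their
orthogonal complement choose vectors $Z_j$, $j\notin\bt$, such that every set of at most
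$q_n$ of them has a Gram matrix with eigenvalues in $[1,1+o(1)]$.

To see that this is possible, recall that the singular values of an $m\times k$ standard
Gaussian matrix, $k\le m$, lie within $\sqrt k+v$ of $\sqrt m$ with probability at least
$1-2e^{-v^2/2}$ \citep{DS}. Take $m=n-|\bt|-1$ and $v=2\sqrt{q_nL}=o(\sqrt n)$, apply a
union bound over sets of columns, and rescale.

The variables $\xi^\T Z_j$ have variances $1+o(1)$ and covariances $o(1)$, and there are
at least $p/2$ of them. Slepian's inequality, applied against an equicorrelated vector,
shows that with probability tending to one
\begin{equation}\label{max}
\max_{j\notin\bt}\xi^\T Z_j\ge(1-o(1))\sqrt{2L}.
\end{equation}

Let $u_*\asymp h$ be the minimizer in \eqref{AB}, and let $x_*=\min(S,2h)$. Write
$g=S\bar g$ with $\|\bar g\|=1$. For $2\le H\le L$ put $\alpha=(1-1/H)^{1/2}$, and define
\[
W_i=\sqrt H\,e_i\quad(i\in\bt),\qquad
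W_j=Z_j+\frac{x_*}{u_*}(f+\alpha W_\bt\bar g)\quad(j\notin\bt).
\]
Let $\delta$ be supported on $\bt\cup\ba$, where $\ba\subseteq\bt^c$ and $|\ba|\le q_n$.
With $x=(x_*/u_*)\sum_{j\in\ba}\delta_j$, we have
\[
\|W\delta\|^2\ge\|\delta_\ba\|^2+x^2+H\|\delta_\bt+\alpha x\bar g\|^2
\ge\|\delta_\ba\|^2+\|\delta_\bt\|^2 .
\]
The last step applies the Cauchy--Schwarz inequality to
$\|\delta_\bt\|\le\|\delta_\bt+\alpha x\bar g\|+\alpha|x|$, using $1/H+\alpha^2=1$. Thus
$X=\sqrt NW$ belongs to $\cX$.

\medskip\noindent\emph{Step 2: the smoothed Bayes factor.}
Let $j$ attain the maximum in \eqref{max}, and take $J=\{j\}$ and $z=u\in[u_*,u_*+1]$.
Then $w=uZ_j+(u/u_*)x_*f$ and $\gamma=\alpha(u/u_*)x_*\bar g$. Also
$V(u)=\lambda/u_*^2+o(h^2)$. By \eqref{max} and Lemma \ref{shift}(a,b), with probability
tending to one,
\begin{align}
\log\frac{F_{\{j\}}(u)}{F_\emptyset}-V(u)
&\ge-A+\alpha x_*S-\frac{x_*^2}{2}-o\{h(S+h)\}\notag\\
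&\ge-A+(\alpha-\tfrac12)x_*^2-o(h^2).\label{low}
\end{align}
The second line is immediate when $S\le2h$. When $S>2h$, it follows from
$(2\alpha-o(1))hS\ge(4\alpha-o(1))h^2$.

\medskip\noindent\emph{Step 3: removing the smoothing.}
Let $u=0$ or $u\in[u_*,u_*+1]$. The columns of $W_\bt$ are orthogonal. Hence, up to a
factor that does not involve the prior, $F_{\{j\}}(u)$ equals
$\prod_{i\in\bt}Ee^{-U_i(\zeta_i)}$, where $\zeta_i$ is normal with variance
$1/(\phi H)\le1$ and mean $(\hat\delta_\bt)_i-\gamma_i$. On the event used in Lemma
\ref{shift}(b), this mean is $O(h)=o(\theta_i)$.

By Lemma \ref{prior}(b) and Jensen's inequality, $Ee^{-U_i(\zeta_i)}\ge e^{-o(\theta_i^2)}$.
Replacing $U_i(\zeta_i)$ by $V(\theta_i+\zeta_i)$ changes the expectation by at most
\[
E\big[\{1+e^{-U_i(\zeta_i)}\}I(\zeta_i\le-\theta_i/2)\big]\le e^{-c\theta_i^2}.
\]
Since $L=o(\theta_{\min}^2)$, the product changes by a factor $1+o(1)$. Integrating
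\eqref{low} over $u$ therefore gives
\[
\log O_n\ge\log(m_{\bt\cup\{j\}}/m_\bt)\ge-A+(2\alpha-1)\min(B,2h^2)-o(h^2).
\]
The choice $H=L$ proves the stated bound. If $\limsup(A-B)/h^2<0$, then
$\min(B,2h^2)-A\ge ch^2$ by \eqref{Afacts}. A large constant $H$ then suffices for
$O_n\to\infty$, and all columns of $W$ have norms of order one.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop}]
With the vectors of the preceding proof, take $W_i=e_i$ for $i\in\bt$ and $W_j=Z_j$ for
$j\notin\bt$.

(i) By orthogonality,
\[
m_{\bt\cup\{j\}}/m_\bt=\int\exp\{u\,\xi^\T Z_j-u^2\|Z_j\|^2/2-V(u)\}\,du .
\]
It suffices to consider subsequences on which $\lambda$ is bounded or tends to infinity.
In the first case, the symmetry of $V$ shows that every ratio is at least
$\int e^{-u^2-V(u)}du\ge c$, so $O_n\ge cp/2$. In the second case, take the maximizer in
\eqref{max} and integrate over $0\le u-\frac32\sqrt{2L}\le1$. There
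$V(u)=\lambda/u^2+o(L)$, and so
\[
\log O_n\ge\frac{3L}{4}-\frac{2\lambda}{9L}-o(L)\to\infty .
\]

(ii) Let $\theta_i=\theta_{\min}$. There is a fixed $x<(32/27)^{1/4}$ such that
$|\theta_i+\xi^\T e_i|\le xh$ with probability tending to one. Since $a(x)>0$, Lemma
\ref{prior}(a) and the argument for \eqref{Aeta} give, for a small fixed $\eta>0$,
\[
\frac{m_\bt}{m_{\bt\setminus\{i\}}}
=\int e^{(\theta_i+\xi^\T e_i)u-u^2/2-V(u)}du
\le e^{-a(x)h^2/2}\int e^{-\eta u^2}du\to0 .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{unknown}]
Now let $\phi$ range over $(0,\infty)$. Its posterior density is proportional to a fixed
gamma density times
\[
M(\phi)=\phi^{n/2}e^{-\phi\|\xi\|^2/2}\sum_{|\bk|\le q_n}m_\bk .
\]
With probability tending to one, $\|\xi\|^2=n+o(n)$. Apply Lemma \ref{noise} with
$\epsilon_n=L^{-1/2}$ and $E_J$ the span of $W_J$. It shows that
$\Lambda(W\delta)\le Cq_nL=o(n)$ whenever $\delta$ has at most $2q_n$ nonzero entries.
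There are $e^{o(n)}$ models and their priors are proper. Hence, for all $\phi>0$,
\[
\log M(\phi)\le\tfrac n2\{\log\phi-(1-o(1))\phi\}+o(n).
\]

For a lower bound, let $1\le\phi\le1+1/n$ and restrict the integral defining $m_\bt$ to
the cube $\|\delta\|_\infty\le p^{-K-1}$. Uniformly in $x$, $V(x)$ is of order
$\log\lambda+\lambda/x^2+x^2/\lambda$ for the peMoM prior, and of order
$\log\lambda+\lambda/x^2+\log(1+x^2/\lambda)$ for the piMoM prior. So on the cube
$\sum_jV(\theta_j+\delta_j)$ is at most a constant times the left side of \eqref{mass},
which is $o(n)$. The cube is symmetric, its volume is $e^{-o(n)}$, and
$\|W_\bt\delta\|\le1$ on it. Jensen's inequality gives $m_\bt\ge e^{-o(n)}$, and thus
$\log M(\phi)\ge-n/2-o(n)$ on an interval whose prior probability is of order $1/n$.

The function $\log\phi-\phi$ has its unique maximum $-1$ at $\phi=1$. The two bounds
show that $\pi(|\phi-1|>\epsilon\mid y)\to0$ in probability for each fixed $\epsilon>0$,
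and hence for some sequence $\epsilon_n\to0$. The bounds in Theorems \ref{upper} and
\ref{lower} were proved uniformly over $|\phi-1|\le\epsilon_n$, and the design in Theorem
\ref{lower} does not depend on $\epsilon_n$. Averaging $\pi(\bt\mid y,\phi)$ over the
posterior of $\phi$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{fixed}]
Assumptions 2 and 4 hold, and Assumption 3 holds whenever Assumption 1 does. Under
Assumption 1 we have $(1+\tau^2)/N=o(\sqrt\lambda)$. Expanding \eqref{AB} then gives
\[
B=o(\sqrt\lambda)\quad\text{(piMoM)},\qquad
B=(\tau_2/\tau)^{5/2}\sqrt{2\lambda}+o(\sqrt\lambda)\quad\text{(peMoM)}.
\]
If $L\succ N^{1/5}$, then $\tau_1\succ\tau_2$. So in both cases with $\tau^*=\tau_1$, the
result follows from \eqref{Afacts}, Theorem \ref{upper} and Proposition \ref{prop}(i).

In the remaining case $\tau_2\succ\tau_1$. If $\liminf\tau/\tau_2>1$, then
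$A\sim\sqrt{2\lambda}$ and Theorem \ref{upper} applies. If $\limsup\tau/\tau_2<1$, use
Proposition \ref{prop}(i) along those $n$ for which $\lambda<3L^2$. Along the other $n$,
use Theorem \ref{lower} and $A\le\sqrt{2\lambda}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{signal}]
(i) Here $\sqrt\lambda=2(L+s^{1/3})$. Thus $\lambda\ge4L^2$, $s\le\lambda^{3/2}$, and
$\theta_{\min}^2\succ s^{1/3}\sqrt\lambda\ge s/\sqrt\lambda$. Assumptions 1--3 hold,
$A\ge c\sqrt\lambda$, and
\[
B\le Cs\big(\lambda^2\theta_{\min}^{-6}+\theta_{\min}^{-2}\big)=o(\sqrt\lambda).
\]
Theorem \ref{upper} applies.

(ii) Put $\theta_-=\sqrt Nb_n/\sigma$, and split the indices $n$ into three sets. Where
$\lambda<3L^2$, use Proposition \ref{prop}(i). Where $\lambda\ge3L^2$ and $\theta_-\le h$,
take all $\theta_j=h$ and use Proposition \ref{prop}(ii).

For the remaining $n$, put $\theta_+^2=s^{1/3}\sqrt\lambda+s/\sqrt\lambda$. This is at
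least $\max(s^{1/3}L,s^{2/3})$, so $h<\theta_-\prec\theta_+$. Give all $\theta_j$ a common
value $\theta$, equal to $(\theta_-\theta_+)^{1/2}$ or to five times that number. At least
one of these choices avoids the window in Assumption 3. With that choice Assumptions
1--4 hold, $\theta_-\le\theta\prec\theta_+$, and $|g_j|\ge\frac35g_j^+$. Therefore
\[
\frac{B}{\sqrt\lambda}\ge
c\Big\{\Big(\frac{s^{1/3}\sqrt\lambda}{\theta^2}\Big)^3+\frac{s/\sqrt\lambda}{\theta^2}\Big\}
\to\infty,
\]
and Theorem \ref{lower} applies.
\end{proof}

\end{document}
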